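# The Total Curvature of the Central Trajectory for Network Flows

Claude

*Autonomous unpublished manuscript*

## — The Worst Case is $n^{3/2}$ up to Logarithmic Factors —

**Abstract**

Ohara and Tsuchiya expressed the asymptotic iteration count of a path-following algorithm as an integral of the embedding curvature of the feasible region. They bounded this integral by $O(n^{4.5}m)$ for combinatorial linear programs with $n$ variables and $m$ equations, such as network flow problems. We determine its worst-case order for network flows, up to logarithmic factors. Consider the logarithmic barrier and a minimum cost flow problem with $n$ arcs which has primal and dual interior feasible solutions. Whatever the supplies and costs are, the integral over the whole central trajectory is $O(n^{3/2}\log^{7/2}n)$. The Euclidean total curvature of the trajectory in the space of arc flows is $O(n^{3/2}\log^{9/2}n)$. We construct flow polytopes for which both quantities are $\Omega(n^{3/2})$. In particular, the continuous Hirsch conjecture fails for network flows, where its discrete counterpart is a theorem.

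**Key words:** interior-point methods, information geometry, embedding curvature, total curvature, network flows, continuous Hirsch conjecture

## 1 Introduction

### 1.1 Setting and background

Let $(V,E)$ be a directed graph with $n\ge2$ arcs, possibly with loops and parallel arcs. Let $A$ be its node-arc incidence matrix with redundant rows removed. Then $\mathbf T=\ker A$ is the space of circulations and $\mathbf T^*=\mathbf T^\perp$ is the space of tensions. We consider the minimum cost flow problem and its dual,
$$\min\{c^{\mathsf T}x\mid x\in d+\mathbf T,\ x\ge0\},\qquad \min\{d^{\mathsf T}s\mid s\in c+\mathbf T^*,\ s\ge0\},\tag{1}$$
and always assume that both have strictly positive feasible solutions. Capacities are covered by replacing an arc $i\to j$ with two arcs $i\to w\leftarrow j$, which carry its flow and its slack.

The central trajectory of the logarithmic barrier consists of the feasible pairs with $x_js_j=1/t$ for all $j$, where $t>0$. We ask how much this curve can bend.

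**[Curvature integrals and iteration-complexity]**

Ohara and Tsuchiya [12] regard the primal feasible region $\mathcal P$ as a submanifold of a dually flat space, with embedding curvature $H^*_{\mathcal P}$. They introduce
$$I_{\mathcal P}=\frac1{\sqrt2}\int_0^\infty\|H^*_{\mathcal P}(\dot\gamma_{\mathcal P},\dot\gamma_{\mathcal P})\|^{1/2}dt,$$
where $\gamma_{\mathcal P}$ is the primal trajectory. On a compact interval of $t$, this integral divided by $\sqrt\beta$ is the leading term of the iteration count of their algorithm as the neighborhood width $\beta$ tends to zero.

Both $I_{\mathcal P}$ and its dual counterpart $I_{\mathcal D}$ are at most the primal-dual integral $I_{PD}$ of Sonnevend, Stoer and Zhao [15]. Building on Vavasis and Ye [17], Monteiro and Tsuchiya [11] proved $I_{PD}=O(n^{3.5}\log(\bar\chi_A^*+n))$, where $\bar\chi^*_A$ is a condition number of $A$. This gives the bound $O(n^{4.5}m)$ of [12] for 0-1 matrices, and $O(n^{3.5}\log n)$ for networks. The later layered-step algorithm of Dadush, Huiberts, Natura and Végh [6] takes $O(n^{2.5}\log^2n)$ iterations on networks.

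**[Euclidean total curvature]**

The Euclidean total curvature of a curve is the length of the curve traced by its unit tangent. We write $K_{\mathcal P}$ and $K_{\mathcal D}$ for the total curvatures of $x(t)$ and $s(t)$ in $\mathbf R^E$, with value zero for a constant curve.

Dedieu, Malajovich and Shub [8] bounded the average of this quantity over the bounded cells of an arrangement, and De Loera, Sturmfels and Vinzant [9] refined their bound by matroid invariants. For a single polytope these bounds are exponential in general. The continuous Hirsch conjecture of Deza, Terlaky and Zinchenko [10] asserts a bound linear in the number of inequalities. Allamigeon, Benchimol, Gaubert and Joswig [1] disproved it with matrices having extremely large entries. Their example does not address network flow polytopes, which satisfy the discrete Hirsch conjecture [4].

**[Combinatorial descriptions of the trajectory]**

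The tropical central path [1] and the max central path [2] locate the trajectory up to polynomial factors. Its combinatorial complexity for generalized flows is studied in [7]. Lemma 3.1 below is a network version of this idea. It uses the thresholded residual graphs familiar from strongly polynomial flow algorithms [13, 16].

Such a description does not by itself give a sharp curvature bound, because many variables can move by constant factors while the description stays the same. Controlling this motion is the main task of the paper.

### 1.2 Outline and main results

All implied constants are absolute unless stated otherwise.

**Theorem 1.1** *For every network problem (1) with strictly positive primal and dual feasible solutions,*
$$\max(I_{\mathcal P},I_{\mathcal D})\le I_{PD}=O(n^{3/2}\log^{7/2}n),\qquad K_{\mathcal P}+K_{\mathcal D}=O(n^{3/2}\log^{9/2}n).$$

**Theorem 1.2** *For every integer $k\ge8$ there is such a problem, with at most $8k^2$ arcs and a bounded primal feasible region, for which $I_{\mathcal P}=\Omega(k^3)$ and $K_{\mathcal P}=\Omega(k^3)$.*

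Hence the worst-case exponent of each of $I_{\mathcal P}$, $I_{PD}$ and $K_{\mathcal P}$ is $3/2$.

Section 2 is preliminary. In Section 3 we represent arc $j$ by the moving point $(\log x_j,\log s_j)$, and attach a flow problem on a minor to each cell of a grid in this plane. In Section 4 we bound the curvature of each such problem by differences of barrier potentials on opposite sides of its cell. These differences telescope along rows and columns, and in Section 5 a reachability argument turns this into the bound on $I_{PD}$. Section 6 passes from embedding curvature to Euclidean curvature. Section 7 proves Theorem 1.2. Two technical proofs are given in the appendices.

## 2 Embedding Curvature of the Central Trajectory

We put $\mu=1/t=e^\tau$, and a prime denotes $d/d\tau$. Products and quotients of vectors are elementwise. The vector $\mathbf 1_N$ is the indicator of $N$, and $\mathbf 1=\mathbf 1_E$. Unmarked norms are Euclidean or operator norms.

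**[Projections and curvature]**

For $w>0$, let $P(w)$ and $Q(w)=I-P(w)$ be the orthogonal projections onto $w^{-1}\mathbf T$ and $w\mathbf T^*$. The derivative of $Q$ along the weights $we^{\theta f}$ is
$$\frac{dQ}{d\theta}=PFQ+QFP,\qquad F=\operatorname{diag}(f).\tag{2}$$
On the trajectory we take $w=x$. Differentiating $xs=\mu\mathbf 1$ and using (2) gives
$$u:=x'/x=P\mathbf 1,\qquad v:=s'/s=Q\mathbf 1,\qquad u'=(Q-P)(uv).\tag{3}$$
With $U=\operatorname{diag}(u)$, define
$$\kappa=\|uv\|^{1/2},\qquad \eta^2=\|PUQ\|_F^2=\tfrac12\sum_{i,j}Q_{ij}^2(u_i-u_j)^2,\qquad g=\kappa+\eta.$$
By [12, Section 6],
$$I_{\mathcal P}=\int_{\mathbf R}\|Q(uv)\|^{1/2}d\tau,\qquad I_{\mathcal D}=\int_{\mathbf R}\|P(uv)\|^{1/2}d\tau,\qquad I_{PD}=\int_{\mathbf R}\kappa\,d\tau.$$
The quantity $2\eta$ is the Hilbert–Schmidt norm of $H^*_{\mathcal P}(\gamma'_{\mathcal P},\cdot)$. We shall bound
$$G=\int_{\mathbf R}g\,d\tau\ \ge\ I_{PD}.$$

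**[Spanning forests]**

For a complex diagonal matrix $D$ with $ADA^{\mathsf T}$ nonsingular, let $\Pi(D)$ be the projection onto $\mathbf T$ along $D\mathbf T^*$. The Cauchy–Binet formula gives the classical identity (see [3])
$$\Pi(D)=\sum_B\pi_B(D)\,\Pi_B,\qquad \pi_B(D)=\frac{\prod_{j\in B}D_{jj}}{\det ADA^{\mathsf T}},\qquad \sum_B\pi_B(D)=1.\tag{4}$$
Here $B$ runs over the maximal spanning forests. The nonzero columns of $\Pi_B$ are the fundamental cycles, so its entries are $0,\pm1$. Since $P(w)_{ij}=\Pi(\operatorname{diag}w^2)_{ij}w_j/w_i$ and $P(w)$ is symmetric,
$$|P(w)_{ij}|,\ |Q(w)_{ij}|\le\min(w_i/w_j,\ w_j/w_i).\tag{5}$$

**[Comparison with an optimal solution]**

Fix an optimal pair $(x^*,s^*)$. Its two vectors have disjoint supports. Orthogonality of $\mathbf T$ and $\mathbf T^*$ gives $\hat x^{\mathsf T}s=\hat x^{\mathsf T}s^*+x^{*\mathsf T}s$ for feasible $\hat x$. Taking $\hat x=x$ shows that $x^{*\mathsf T}s\le n\mu$. Therefore all feasible $\hat x$ and $\hat s$ satisfy
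$$\sum_j\frac{\hat x_j}{x_j}\le n+\frac{\hat x^{\mathsf T}s^*}\mu,\qquad \sum_j\frac{\hat s_j}{s_j}\le n+\frac{\hat s^{\mathsf T}x^*}\mu.\tag{6}$$

**Lemma 2.1** *There is a set $J\subset\mathbf R$ of measure $O(n^2\log n)$ with $\int_{\mathbf R\setminus J}g\,d\tau=O(1)$.*

**Proof.** We have $v=Q(x^*/x)$ and $u=P(s^*/s)$. In particular, $g\equiv0$ if $x^*=0$ or $s^*=0$. Otherwise let $\Sigma_x$ and $\Sigma_s$ be the sets of logarithms of the positive entries of $x^*$ and $s^*$.

By (6), $x_k^*/x_k\le n$. Hence $x^*_k/x_k\le n^2e^{-|\log(x_k^*/x_k)|}$ whenever $x_k^*>0$. With (5) and the dual estimate, this gives
$$|v_i|\le n^3e^{-\operatorname{dist}(\log x_i,\Sigma_x)},\qquad |u_j|\le n^3e^{-\operatorname{dist}(\log s_j,\Sigma_s)}.$$
Let $\Delta=\operatorname{dist}(\tau,\Sigma_x+\Sigma_s)$. As $\log x_i+\log s_j=\tau+\log(x_i/x_j)$, both $|u_iv_i|$ and $|Q_{ij}v_iu_j|$ are at most $n^6e^{-\Delta}$. Since $u_j-u_i=v_iu_j-v_ju_i$, we obtain $g\le3n^7e^{-\Delta/2}$. The set $\Sigma_x+\Sigma_s$ has at most $n^2$ elements, so we may take $J=\{\Delta\le20\log n\}$. ∎

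## 3 Residual Graphs and Local Problems

For $(\alpha,\beta)\in\mathbf R^2$, let $\mathcal G(\alpha,\beta)$ be the directed graph on $V$ which contains

- a forward copy of arc $j$ if $s_j^*<e^\beta$;
- a reversed copy of arc $j$ if $x^*_j>e^\alpha$.

Let $C(\alpha,\beta)\subset E$ be the set of arcs whose forward copy is present and lies on a directed cycle. It contains every $j$ with $x_j^*>e^\alpha$. The strong components of $\mathcal G(\alpha,\beta)$ divide $C(\alpha,\beta)$ into nonempty sets of arcs, which we call *blocks*. We put
$$\lambda=\log(2n),\qquad \ell=320\lambda .$$

**Lemma 3.1** *At every point of the trajectory the following hold.*

1. *If $j\in C(\alpha,\beta)$, then $\log x_j\ge\alpha-\lambda$ or $\log s_j\le\beta+\lambda$.*
2. *If $j\notin C(\alpha,\beta)$, then $\log x_j\le\alpha+\lambda$ or $\log s_j\ge\beta-\lambda$.*

**Proof.** For the first statement, put $h=0$ if $x_j^*>e^\alpha$. Otherwise let $h\in\mathbf T$ be the signed incidence vector of a simple directed cycle of $\mathcal G(\alpha,\beta)$ through $j$. In both cases $h$ is supported on $C(\alpha,\beta)$. The point $\hat x=x^*+e^\alpha h$ is feasible, with $\hat x_j\ge e^\alpha$ and $\hat x^{\mathsf T}s^*\le ne^{\alpha+\beta}$. Then (6) gives $1\le nx_je^{-\alpha}+ne^\beta/s_j$, which proves the statement.

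For the second statement, put $h=0$ if $s_j^*\ge e^\beta$. Otherwise consider the set of nodes reachable from the head of $j$. Let $h\in\mathbf T^*$ be $1$ on arcs entering this set, $-1$ on arcs leaving it, and $0$ elsewhere. Then $h$ vanishes on $C(\alpha,\beta)$, and $h_i=-1$ implies $s_i^*\ge e^\beta$. Now apply (6) to $\hat s=s^*+e^\beta h$ in the same way. ∎

**[The local problem of a rectangle]**

Let $R=[\alpha,\alpha^+]\times[\beta,\beta^+]$ have sides of length at most $\ell$, possibly zero. Delete the arcs outside $C(\alpha,\beta^+)$ and contract those in $C(\alpha^+,\beta)$. The resulting minor has arc set
$$E_R=C(\alpha,\beta^+)\setminus C(\alpha^+,\beta).$$
Its circulation space $\mathbf T_R$ consists of the restrictions to $E_R$ of circulations supported on $C(\alpha,\beta^+)$. Its tension space $\mathbf T_R^*$ consists of the restrictions of tensions vanishing on $C(\alpha^+,\beta)$.

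On $E_R$, let $x^\circ$ be $x^*$ with entries $\le e^\alpha$ replaced by zero, and let $s^\circ$ be $s^*$ with entries $<e^\beta$ replaced by zero. The *local problem* of $R$ is problem (1) on this minor with $d=x^\circ$ and $c=s^\circ$. The pair $(x^\circ,s^\circ)$ is optimal for it.

For $j\in E_R$, restrict to $E_R$ the cycle from the proof of Lemma 3.1 at $(\alpha,\beta^+)$ and the cut at $(\alpha^+,\beta)$. They give local feasible points with $\hat x_j\ge e^\alpha$ and $\hat s_j\ge e^\beta$. Averaging over $j$ shows that the local problem has strictly positive primal and dual feasible solutions. The same proof shows that its trajectory $(\bar x,\bar s)$ satisfies statement 1 at $(\alpha,\beta^+)$ and statement 2 at $(\alpha^+,\beta)$. In particular,
$$|\log\bar x_j-\alpha|=|\log\bar s_j-\beta|\le2\ell\quad\text{at }\tau=\alpha+\beta.\tag{7}$$
Different blocks have no node in common, so the local problem is a direct sum over the blocks at $(\alpha,\beta^+)$.

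**[Grids and pieces]**

We use the four grids
$$\alpha_a=\theta_1-a\ell,\qquad \beta_p=\theta_2+p\ell\qquad(a,p\in\mathbf Z),$$
where $\theta_1,\theta_2\in\{0,\ell/2\}$. Within one grid we write $\mathcal G(a,p)$ and $C(a,p)$ for the objects at $(\alpha_a,\beta_p)$. They increase with both $a$ and $p$.

The *cell* in row $a$ and column $p$ is $[\alpha_a,\alpha_{a-1}]\times[\beta_{p-1},\beta_p]$. Its *window* is the interval of length $2\ell$ beginning at $\tau=\alpha_a+\beta_{p-1}$. A *piece* $(a,p,S)$ is the summand of the local problem of this cell belonging to a block $S$ at $(a,p)$. We write $\bar g$ for the function $g$ of a piece, and call the piece *active* if $\bar g\not\equiv0$.

**Proposition 3.2** *For every $\tau$ we have $g(\tau)\le\sum\bar g(\tau)+O(n^{-3})$. The sum is over the pieces of the four grids whose windows contain $\tau$.*

The proof is in Appendix A.

## 4 Curvature and Barrier Potential

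Fix a grid and put
$$B(a,p)=C(a,p)\setminus C(a-1,p),\qquad N(a,p)=C(a,p)\setminus C(a,p-1).$$

The local problem of the side $[\alpha_a,\alpha_{a-1}]\times\{\beta_p\}$ has arc set $B(a,p)$ and $s^\circ=0$. Its primal feasible region is therefore a polytope $\mathcal X(a,p)$, and its primal trajectory stays at the analytic center. Likewise, the side $\{\alpha_a\}\times[\beta_{p-1},\beta_p]$ has arc set $N(a,p)$ and $x^\circ=0$. Its dual feasible region is a polytope $\mathcal Y(a,p)$.

Both polytopes are products over the blocks at $(a,p)$. By a *factor* we mean a subproduct. A subscript $S$ denotes the factor on the coordinates lying in $S$. For factors $\mathcal X$ of $\mathcal X(a,p)$ and $\mathcal Y$ of $\mathcal Y(a,p)$, define
$$\Phi(\mathcal X)=\dim\mathcal X+\frac1\ell\max_{z\in\mathcal X}\sum_j(\log z_j-\alpha_a),\qquad 
\Phi(\mathcal Y)=\dim\mathcal Y+\frac1\ell\max_{z\in\mathcal Y}\sum_j(\log z_j-\beta_{p-1}).$$
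The potential $\Phi$ is additive over products. By (7), each term of these sums has absolute value at most $2\ell$ at the maximizer. Hence
$$|\Phi|\le3\cdot(\text{number of coordinates}).\tag{8}$$

**Lemma 4.1** *Let $\mathcal X^-$ and $\mathcal X^+$ be factors of $\mathcal X(a,p-1)$ and $\mathcal X(a,p)$, with coordinate sets $B^-$ and $B^+$. Then*
$$\dim\mathcal X^-\le\dim\mathcal X^++|B^-\triangle B^+|,\qquad \Phi(\mathcal X^-)\le\Phi(\mathcal X^+)+3|B^-\triangle B^+|.$$
*The same holds for factors $\mathcal Y^-$ of $\mathcal Y(a,p)$ and $\mathcal Y^+$ of $\mathcal Y(a-1,p)$.*

**Proof.** A point of $\mathcal X(a,p-1)$ has the form $x^\circ+h$, with $h\in\mathbf T$ supported on $C(a,p-1)$. The same $h$ defines a point of $\mathcal X(a,p)$, because it vanishes on $B(a,p)\setminus B(a,p-1)$. Thus the projection of $\mathcal X^-$ to $B^-\cap B^+$ is contained in that of $\mathcal X^+$. This proves the first inequality.

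Let $z^\pm$ be the analytic centers, and choose $z\in\mathcal X^+$ agreeing with $z^-$ on $B^-\cap B^+$. Optimality of $z^+$ gives $\sum_{B^+}z_j/z_j^+=|B^+|$. Therefore
$$\sum_{B^-\cap B^+}\log\frac{z_j^-}{z_j^+}\le\sum_{B^-\cap B^+}\Big(\frac{z_j}{z_j^+}-1\Big)\le|B^+\setminus B^-|.$$
Each remaining coordinate contributes at most $2\ell$ to the difference of the sums of logarithms. The second inequality follows.

For $\mathcal Y$, use a tension vanishing on $C(a,p-1)$ in place of $h$. ∎

The next lemma is the analytic core of the upper bound. Put
$$Z(a,p)=B(a,p-1)\triangle B(a,p)=N(a-1,p)\triangle N(a,p).$$

**Lemma 4.2** *For a piece $(a,p,S)$, let*
$$\mathcal E=\Phi(\mathcal X_S(a,p))-\Phi(\mathcal X_S(a,p-1))+\Phi(\mathcal Y_S(a-1,p))-\Phi(\mathcal Y_S(a,p))+7|Z(a,p)\cap S|.$$
*Then $\mathcal E\ge0$, and the integral of $\bar g$ over the window is at most $5\ell\sqrt{\mathcal E}$.*

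**Proof.** All symbols in this proof refer to the piece, and we omit the bars. Write the four polytopes, in the displayed order, as $\mathcal X^+,\mathcal X^-,\mathcal Y^+,\mathcal Y^-$. Denote their coordinate sets by $B^+,B^-,N^+,N^-$. Both $(B^+,N^+)$ and $(B^-,N^-)$ partition the arcs of the piece, and they differ on $Z=Z(a,p)\cap S$. The descriptions of $\mathbf T_R$ and $\mathbf T_R^*$ give two facts.

1. $\mathcal X^+$ and $\mathcal Y^+$ contain the projections of the primal and dual feasible regions to $B^+$ and $N^+$. Moreover, $\dim\mathcal X^+$ is the dimension of the projection of $\mathbf T$ to $B^+$.
2. $\mathcal X^-$ and $\mathcal Y^-$ are the faces $x_{N^-}=0$ and $s_{B^-}=0$. Moreover, $\dim\mathcal X^-=\dim(\mathbf T\cap\mathbf R^{B^-})$.

The faces in the second fact contain a strictly complementary pair, so they are the optimal faces. As $\tau\to-\infty$, the trajectory converges to their analytic centers [14, Theorem I.30].

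Let $\tau_0=\alpha_a+\beta_{p-1}$. Let $(B,N)$ be $(B^-,N^-)$ for $\tau<\tau_0$ and $(B^+,N^+)$ for $\tau>\tau_0$. Put $\xi=u-\mathbf 1_N$. Since $u+v=\mathbf 1$ and $u^{\mathsf T}v=0$,
$$\|\xi\|^2=\sum_Bu_j+\sum_Nv_j=\frac d{d\tau}\Big[\sum_B(\log x_j-\alpha_a)+\sum_N(\log s_j-\beta_{p-1})\Big].$$
By (7), the bracket jumps by at most $4\ell|Z|$ at $\tau_0$. The second fact gives its limit at $-\infty$, and the first bounds it from above for $\tau>\tau_0$. Put
$$\delta=\dim\mathcal X^+-\dim\mathcal X^-+|Z|.$$
By Lemma 4.1, $\delta\ge0$ and $\dim\mathcal Y^+-\dim\mathcal Y^-\ge-|Z|$. Integration therefore yields
$$\mathcal E\ge\frac1\ell\int_{\mathbf R}\|\xi\|^2d\tau+\delta+|Z|.\tag{9}$$

Next let $M=P\operatorname{diag}(\mathbf 1_N)Q$, so that $\|PUQ-M\|_F\le\|\xi\|$. By (2),
$$\frac d{d\tau}\sum_BP_{jj}=2\langle M,PUQ\rangle_F\ge\eta^2-\|\xi\|^2.$$
The sum $\sum_BP_{jj}$ lies between the dimensions of $\mathbf T\cap\mathbf R^B$ and of the projection of $\mathbf T$ to $B$. It jumps by at most $|Z|$ at $\tau_0$. Hence $\int\eta^2\le\delta+\int\|\xi\|^2$, and (9) gives
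$$\int_{\mathbf R}(\|\xi\|^2+\eta^2)\,d\tau\le2\ell\mathcal E.$$

If $\mathcal E<1$, then (9) forces $Z=\emptyset$ and $\delta=0$. In this case $\mathbf T$ is a direct sum over $B$ and $N$. As $x^\circ$ is supported on $B$ and $s^\circ$ on $N$, we get $u=\mathbf 1_N$ and $g\equiv0$.

If $\mathcal E\ge1$, we use $|u_jv_j|\le|\xi_j|(1+|\xi_j|)$, which gives $\kappa\le1+\|\xi\|$. By the Cauchy–Schwarz inequality, the integral over the window is at most $2\ell+\sqrt{8\ell^2\mathcal E}\le5\ell\sqrt{\mathcal E}$. ∎

## 5 The Curvature Integral of Network Flows

**Theorem 5.1** *For every network problem (1) with strictly positive primal and dual feasible solutions, $G=O(n^{3/2}\log^{7/2}n)$.*

By Lemma 2.1, Proposition 3.2 and Lemma 4.2, it suffices to prove for each grid that
$$\sum_{\text{active pieces}}\sqrt{\mathcal E}=O(n^{3/2}\log^{5/2}n).\tag{10}$$

An arc with $x_i^*>0$ has a row $a(i)$ such that its reversed copy is present exactly for $a\ge a(i)$. An arc with $s_k^*>0$ has a column $p(k)$ such that its forward copy is present exactly for $p\ge p(k)$. Nothing else in $\mathcal G(a,p)$ varies.

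An active piece $(a,p,S)$ has $x^\circ\ne0$ and $s^\circ\ne0$. Hence $S$ contains arcs $i$ and $k$ with $a(i)=a$ and $p(k)=p$.

Given an ordering of $E$, the *root* of a block is its first arc. Let $n_r$ be the largest size of a block with root $r$, or zero if there is none. Let $m_r\le n$ be the total number of rows and columns containing an active piece whose block has root $r$. We choose the ordering at random, as in Cohen's method for estimating reachability sets [5].

**Lemma 5.2** *For some ordering, $\sum_rn_r=O(n\log^2n)$ and $\sum_rm_r=O(n\log n)$.*

**Proof.** There are at most $n^2$ different graphs $\mathcal G(a,p)$, hence at most $n^3$ different blocks. A block $S$ misses the first $i$ arcs with probability at most $e^{-i|S|/n}$. So with probability at least $3/4$, the root of every block $S$ has position at most $\lceil5n\log n/|S|\rceil$. In that event the $i$th arc has $n_r=O(n\log n/i)$, which gives the first bound.

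For a fixed arc $i$ with $x_i^*>0$, the blocks containing $i$ along row $a(i)$ form a chain. The expected number of different roots in a chain is at most $\sum_{j\le n}1/j$. The same holds for an arc $k$ along column $p(k)$. Thus the expectation of $\sum_rm_r$ is at most $n(1+\log n)$. By Markov's inequality, the second bound holds with probability at least $1/2$. ∎

Fix such an ordering, and fix an arc $r$ with tail $o$. Let $\mathrm{Out}(a,p)$ be the set of arcs of $\mathcal G(a,p)$ whose tails are reachable from $o$. Let $\mathrm{In}(a,p)$ be the set of its arcs from whose heads $o$ is reachable. Identify each $j\in E$ with its forward copy and put
$$S_r(a,p)=E\cap\mathrm{Out}(a,p)\cap\mathrm{In}(a,p).$$
This set is a block or is empty, and it increases with $a$ and $p$. Call the cell $(a,p)$ *fresh* if
$$\mathrm{Out}(a,p)\ne\mathrm{Out}(a-1,p)\cup\mathrm{Out}(a,p-1),$$
or if the same holds for $\mathrm{In}$.

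**Lemma 5.3** *There are at most $2n$ fresh cells.*

**Proof.** Suppose the displayed inequality holds. Take a walk from $o$ in $\mathcal G(a,p)$ ending with an arc outside the union, and let $f$ be its first such arc. The tail of $f$ is reachable in $\mathcal G(a-1,p)$ or in $\mathcal G(a,p-1)$.

In the first case $f$ is absent from $\mathcal G(a-1,p)$, so it is a reversed copy first appearing in row $a$. Moreover, $p$ is the first column with $f\in\mathrm{Out}(a,p)$. Thus $f$ determines the cell. In the second case $f$ is a forward copy first appearing in column $p$, and it determines the cell likewise.

At most $n$ copies vary with $(a,p)$. The argument for $\mathrm{In}$ is symmetric. ∎

We now divide $\mathcal E$ into a row part and a column part. Put
$$D(a,p)=S_r(a,p)\setminus S_r(a-1,p),\qquad B_r(a,p)=S_r(a,p)\setminus C(a-1,p)\subset D(a,p).$$
Let $\phi(a,p)$ be the potential of the factor of $\mathcal X(a,p)$ on $B_r(a,p)$, and define
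$$\begin{aligned}\mathcal E^{\rm row}(a,p)={}&|\phi(a,p)-\phi(a,p-1)|+|B_r(a,p)\triangle B_r(a,p-1)|\\&+|Z(a,p)\cap(D(a,p-1)\cup D(a,p))|.\end{aligned}$$
Define $\mathcal E^{\rm col}$ by exchanging rows with columns and $\mathcal X$ with $\mathcal Y$.

**Lemma 5.4** *A piece $(a,p,S)$ whose block has root $r$ satisfies $\mathcal E\le13(\mathcal E^{\rm row}(a,p)+\mathcal E^{\rm col}(a,p))$. Moreover,*
$$\sum_{p=p_1}^{p_2}\mathcal E^{\rm row}(a,p)=O\Big(\Big|\bigcup_{p=p_1-1}^{p_2}D(a,p)\Big|\Big),\tag{11}$$
*and the symmetric bound holds for $\mathcal E^{\rm col}$.*

**Proof.** We have $S=S_r(a,p)$, so $\Phi(\mathcal X_S(a,p))=\phi(a,p)$. By (8), $\Phi(\mathcal X_S(a,p-1))$ differs from $\phi(a,p-1)$ by at most three times the size of
$$(B(a,p-1)\cap S)\setminus B_r(a,p-1).$$
Each arc in this set lies in $Z(a,p)\cap S$ or in $B_r(a,p)\setminus B_r(a,p-1)$. The terms for $\mathcal Y$ are treated in the same way.

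It remains to account for $13|Z(a,p)\cap S|$. An arc of $Z(a,p)\cap S$ lies in $S_r(a,p)\setminus S_r(a-1,p-1)$. It therefore lies in $D(a,p)$ or in $S_r(a-1,p)\setminus S_r(a-1,p-1)$, and is counted by the last term of $\mathcal E^{\rm row}$ or $\mathcal E^{\rm col}$. This proves the first assertion.

Let $\nu$ be the size of the union in (11). Along a row, each arc enters and leaves $B(a,\cdot)$ at most once, and the same is true of $B_r(a,\cdot)$. So each of the last two terms of $\mathcal E^{\rm row}$ sums to at most $2\nu$. By Lemma 4.1, the decreases of $\phi$ sum to at most $6\nu$, and by (8), $|\phi|\le3\nu$ throughout. The total variation of $\phi$ is therefore $O(\nu)$. Along a column, Lemma 4.1 bounds the increases instead, with the same conclusion. ∎

**Proof of Theorem 5.1.** Call an interval $[p_1,p_2]$ of columns *admissible for row $a$* if $|S_r(a,p_2)|\le n_r$ and either $p_1=p_2$ or the interval contains no fresh cell of row $a$. We claim that, for every fixed interval,
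$$\sum_{a:\ \text{admissible}}\ \sum_{p=p_1}^{p_2}\mathcal E^{\rm row}(a,p)=O(n_r).\tag{12}$$

The sets $S_r(a,p_2)$ are nested, so at most $n_r$ arcs occur in the unions in (11). It suffices to show that each arc occurs for at most two rows. This is clear if $p_1=p_2$, since for fixed $p$ the sets $D(a,p)$ are disjoint. Otherwise put
$$D^{\rm out}(a,p)=\mathrm{Out}(a,p)\setminus\mathrm{Out}(a-1,p),$$
and define $D^{\rm in}$ likewise. Then $D\subset D^{\rm out}\cup D^{\rm in}$. At a cell which is not fresh, $D^{\rm out}(a,p)\subset D^{\rm out}(a,p-1)$, and similarly for $D^{\rm in}$. The union in (11) is thus contained in
$$D^{\rm out}(a,p_1-1)\cup D^{\rm in}(a,p_1-1).$$
Each of these two families is disjoint as $a$ varies, so (12) follows.

Now list, in increasing order, the columns containing an active piece with root $r$. There are at most $m_r$ of them. For each row with such a piece, take the initial segment of the list ending at its last such piece. Split this segment at the fresh cells into runs, each spanning an admissible interval. By Lemma 5.3, at most $n+2\cdot2n=5n$ runs are needed for all rows together. Split each run into dyadic intervals of positions in the list, using at most two of each length.

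Fix a length $2^i$. At most $10n$ pairs of a row and a dyadic interval of this length are used. They cover at most $10n2^i$ cells in listed columns. There are at most $m_r/2^i$ different dyadic intervals of this length, so by (12) the sum of $\mathcal E^{\rm row}$ over these cells is $O(n_rm_r/2^i)$. By the Cauchy–Schwarz inequality, the sum of $\sqrt{\mathcal E^{\rm row}}$ over them is $O(\sqrt{nn_rm_r})$.

There are $O(\log n)$ lengths, and the same argument applies to $\mathcal E^{\rm col}$. Summing over the roots, we obtain
$$\sum_{\text{active pieces}}\sqrt{\mathcal E}=O\Big(\sqrt n\,\log n\,\Big(\sum_rn_r\Big)^{1/2}\Big(\sum_rm_r\Big)^{1/2}\Big).$$
Lemma 5.2 now gives (10). ∎

## 6 Euclidean Total Curvature

Together with Theorem 5.1, the following result completes the proof of Theorem 1.1.

**Theorem 6.1** *Under the assumptions of Theorem 5.1, $K_{\mathcal P}+K_{\mathcal D}=O((1+G)\log n)$.*

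The reason is that the embedding curvature controls how far the trajectory continues to complex $\mu$. Write $W=\mu\,dx/d\mu$. If $c\in\mathbf T^*$, the primal trajectory is constant. Otherwise $W\ne0$ for all $\mu>0$, and we assume this below.

**Proposition 6.2** *There is an absolute constant $c_0>0$ with the following property. For every $\mu_0=e^{\tau_0}$, the trajectory extends holomorphically to*
$$\{\mu_0z\mid \tfrac12<|z|<2,\ \ g(\tau_0)|z-1|<c_0\}.$$
*On this domain, $\big|\log\|W(\mu)\|-\log\|W(\mu_0)\|\big|=O(\log n)$.*

The proof is in Appendix B.

**Proof of Theorem 6.1.** We treat $K_{\mathcal P}$. The argument uses only that $\mathbf T$ is the kernel of a totally unimodular matrix. The same is true of $\mathbf T^*$, and $g$ is primal-dual symmetric, so it also covers $K_{\mathcal D}$.

As in [8], we use integral geometry. Let $h$ be a real standard Gaussian vector. By the spherical Crofton formula, the total curvature on an interval is $\pi$ times the expected number of zeros of $h^{\mathsf T}W$ there. For every nonzero complex vector $w$,
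$$\log\|w\|-O(1)\le\mathbf E\log|h^{\mathsf T}w|\le\log\|w\|.\tag{13}$$
The upper bound follows from concavity of the logarithm. The lower bound follows by keeping the larger of the real and imaginary parts of $w$.

Since $u+v=\mathbf 1$, we have $\|u\|_\infty,\|v\|_\infty\le1+\kappa$. Differentiating $uv$ and $QU-UQ$ by (2) and (3) then gives $|g'|=O(g+g^2)$ almost everywhere.

Suppose $g(\tau_0)\ge c_0/4$, and put $\rho=c_1/g(\tau_0)$ for a sufficiently small absolute constant $c_1>0$. Proposition 6.2 applies on the disc $|\tau-\tau_0|\le2\rho$, and $g\ge g(\tau_0)/2$ on its real diameter. By Jensen's formula and (13), the interval $(\tau_0-\rho,\tau_0+\rho)$ carries total curvature $O(\log n)$. It also contributes at least $c_1$ to $G$.

As $G<\infty$, the set $\{g\ge c_0/4\}$ is compact. Cover it by such intervals, with each point covered at most twice. There are $O(G)$ of them, and their complement consists of $O(1+G)$ intervals on which $g\le c_0/4$.

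Let $[\tau_1,\tau_2]$ lie in one of the latter. For each of its points, the domain in Proposition 6.2 is a full annulus. These extensions agree on overlaps by the identity theorem, so $W$ is holomorphic on $e^{\tau_1}/2<|\mu|<2e^{\tau_2}$.

Let $M(\tau)$ be the mean of $\log|h^{\mathsf T}W|$ over $|\mu|=e^\tau$. By Jensen's formula, $M$ is convex and the jumps of its slope count the zeros. The number of zeros in $e^{\tau_1}\le|\mu|\le e^{\tau_2}$ is thus at most
$$2\big[M(\tau_2+\tfrac12)-M(\tau_2)\big]+2\big[M(\tau_1-\tfrac12)-M(\tau_1)\big].$$
By (13) and Proposition 6.2, the expectation of this expression is $O(\log n)$, independently of $\tau_2-\tau_1$. Summing over the intervals proves the theorem. ∎

## 7 The Lower Bound

In this section we prove Theorem 1.2. The integer $k\ge8$ is fixed, and $\Theta$ and $M$ are large parameters.

**[The network]**

A *module* has a source, a sink, group nodes $1,\dots,k$, and one pair node for each unordered pair of groups. Its arcs are as follows.

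- For $q=1,\dots,k^2$, an arc of capacity $\rho_q$ and cost $\sigma_q=\Theta^{8k^2q}$ goes from the source to the group $i\equiv q\pmod k$. Its flow is $f_q$.
- Each group $i$ has an arc to each pair node $\{i,j\}$. Its flow is $w_{ij}$.
- Each pair node has an arc to the sink.

The last two kinds of arcs have zero cost and no capacity.

Take two nodes $o_1,o_2$. Module 1 goes from $o_1$ to $o_2$ and has $\rho_q=\Theta^{4q}$. Module 2 goes from $o_2$ to $o_1$ and has $\rho_q=\Theta^{4q+2}$. Add a directed path of $k^2$ zero-cost arcs from $o_1$ to $o_2$. Put supply $M$ at $o_1$ and demand $M$ at $o_2$.

After the capacities are converted to the form (1), there are $8k^2-3k$ arcs. The feasible region is bounded, which implies strict dual feasibility. It contains a strictly positive flow when $M$ is large.

If the modules carry total flows $F_1$ and $F_2$, each arc of the path carries $M-F_1+F_2$. The derivatives of the corresponding barrier term tend uniformly to zero as $M\to\infty$. So, for fixed $\Theta$ and $\mu$, the central flows in the modules and their velocities converge to those of two independent modules, each with source and sink identified. We examine only finitely many values of $\mu$. We may therefore analyze independent modules as $\Theta\to\infty$, then fix a large $\Theta$, and finally fix a large $M$.

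**[The trajectory of a module]**

With a multiplier $1/y_i$ at group $i$, the centrality conditions are
$$\frac{\sigma_q}\mu-\frac1{f_q}+\frac1{\rho_q-f_q}=\frac1{y_i}=\frac1{w_{ij}}+\frac1{w_{ij}+w_{ji}}\quad(q\equiv i),\qquad \sum_{q\equiv i}f_q=\sum_{j\ne i}w_{ij}.\tag{14}$$
Solving at a pair node gives $w_{ij}=\psi(y_i,y_j)$, where
$$\psi(y,z)=y+\frac{y^2}{z+\sqrt{y^2-yz+z^2}}.$$
As $z/y\to0$ we have $\psi/y\to2$ and $\nabla\psi\to(2,-\frac12)$. As $z/y\to\infty$ we have $\psi/y\to1$ and $\nabla\psi\to(1,0)$. Always $y\le\psi\le2y$.

The optimal value is zero, so $\sigma_qf_q\le n\mu$. Conversely, apply (6) to a flow of value $\min(\rho_q,\mu/\sigma_q)$ along one route through arc $q$. We find that $f_q$ equals $\min(\rho_q,\mu/\sigma_q)$ up to factors depending only on $k$.

Fix $k<q_0\le k^2$ and an odd integer $\omega$ with $4(q_0-k)+2<\omega<4q_0$. Put
$$Y=\Theta^\omega,\qquad \mu=\sigma_{q_0}Y.$$
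The group of $q_0$ has $y_i$ of order $Y$. The other groups have $y_i$ of the orders $\rho_{q_0-1},\dots,\rho_{q_0-k+1}$. These are distinct powers of $\Theta$.

Renumber the groups by decreasing order of $y_i$, and let the group of $q_0$ have number $b+1$. Then
$$\sum_{j\ne i}w_{ij}/y_i\to d_i:=2k-i-1\ge k-1.$$
In each group one dominant arc has $f_q/y_i\to d_i$, and all others have $f_q/y_i\to0$.

Put $\gamma_q=(f_q^{-2}+(\rho_q-f_q)^{-2})^{-1}$. Differentiating (14) gives
$$f_q'=\gamma_q\sigma_q/\mu-(\gamma_q/y_i^2)\,y_i'.\tag{15}$$
The coefficients have the following limits.

- For $q\ne q_0$, we have $\gamma_q\sigma_q/\mu\le f_q^2\sigma_q/\mu=o(Y)$.
- For a nondominant arc, $\gamma_q/y_i^2\to0$.
- For the dominant arc of a group $i\ne b+1$, (14) gives $y_i/(\rho_q-f_q)\to1+1/d_i$. Hence $\gamma_q/y_i^2\to c_i:=(d_i^{-2}+(1+1/d_i)^2)^{-1}<1$.
- For $q=q_0$ and $i=b+1$, (14) gives $y_i/Y\to1+1/d_i$. Hence $\gamma_q/y_i^2\to c_i:=d_i^2$ and $\gamma_q\sigma_q/(\mu Y)\to(d_i+1)^2$.

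Insert (15) into the differentiated conservation equations. The resulting linear system for $y_i'/Y$ converges to the nonsingular triangular system
$$(c_i+d_i)\zeta_i-\frac12\sum_{j>i}\zeta_j=\begin{cases}(d_i+1)^2,&i=b+1,\\0,&i\ne b+1.\end{cases}$$
Its solution has $\zeta_i=0$ for $i>b+1$, $\zeta_{b+1}=1+1/d_{b+1}$, and $\zeta_i\ge0$ for all $i$. Furthermore,
$$\sum_{i\le b}\zeta_i\le\zeta_{b+1}\Big[\Big(1+\frac1{2(k-1)}\Big)^{k-1}-1\Big]\le\frac87(\sqrt e-1)<\frac34.$$
By (15), the total flow $F$ of the module satisfies
$$F'/Y\to\varphi_b:=2k-b-1-\sum_{i\le b}c_i\zeta_i.$$
This limit depends only on $k$ and $b$, and
$$\varphi_b-\varphi_{b+1}\ge\tfrac14.\tag{16}$$
After division by $Y$, the limiting velocity of the module has two entries of order $k$, namely the flow and slack of arc $q_0$. Its other $O(k^2)$ entries are $O(1)$. It is therefore nonzero and has norm $O(k)$.

**[Counting the turns]**

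For $k<q_0\le k^2$ and $0\le b\le k-2$, consider the interval of $\mu$ between the two values given by
$$\omega=4(q_0-b)-3\quad\text{and}\quad\omega=4(q_0-b)-1.$$
These $(k^2-k)(k-1)$ intervals are disjoint.

At the upper endpoint, both modules have $b$ groups above the group of $q_0$. The limiting normalized velocity therefore vanishes on the path from $o_1$ to $o_2$. At the lower endpoint, module 1 has $b$ such groups and module 2 has $b+1$. By (16), the component on the $k^2$ arcs of the path then has norm at least $k/4$, while the remaining component has norm $O(k)$. The two tangents thus make an angle bounded below by an absolute positive constant. Summing over the intervals gives $K_{\mathcal P}=\Omega(k^3)$.

For $I_{\mathcal P}$, consider a pair node in the full network, with entering flows $w_1,w_2$. Let $h\in\mathbf T^*$ be its incidence vector and put $\vartheta=\log(w_1/w_2)$. Then $xh$ lies in the range of $Q$, and $\|xh\|\le\sqrt2(w_1+w_2)$. Conservation at the node gives
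$$|(xh)^{\mathsf T}(uv)|=\frac{w_1w_2}{w_1+w_2}\,(\vartheta')^2.$$
Consequently,
$$\|Q(uv)\|^{1/2}\ge\frac{2^{-1/4}|\vartheta'|}{2\cosh(\vartheta/2)}.$$
On each of our intervals two groups of module 2 exchange their order, so $\vartheta$ crosses $[-1,1]$ at their pair node. Each interval therefore contributes at least $1/2$ to $I_{\mathcal P}$. This completes the proof of Theorem 1.2. ∎

## 8 Concluding discussion

The information geometric integral and the Euclidean total curvature have the same worst-case exponent $3/2$ on network flows. Through the results of [11, 12], Theorem 1.1 bounds the leading coefficient of the iteration count as the neighborhood shrinks. We do not claim a faster algorithm for minimum cost flows.

Three questions remain. The first is the gap in the logarithmic factors. The second is whether the upper bounds on $I_{\mathcal D}$ and $K_{\mathcal D}$ are sharp, since our lower bounds concern $I_{\mathcal P}$, $I_{PD}$ and $K_{\mathcal P}$. The third is whether the exponent $3/2$ holds for all totally unimodular matrices. Section 5 rests on reachability from a node, and we have no substitute for it in a general regular matroid.

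## 9 Appendix A: Proof of Proposition 3.2

Fix $\tau$ and a cell $R=[\alpha,\alpha^+]\times[\beta,\beta^+]$ whose window contains $\tau$. Bars refer to its local problem. Put
$$L=\max(\alpha,\tau-\beta^+),\qquad H=\min(\alpha^+,\tau-\beta),\qquad \varepsilon=e^{-\ell/16}=(2n)^{-20}.$$
The *depth* of arc $j$ is $\min(\log x_j-L,\ H-\log x_j)$. When it is positive, it is the distance from $(\log x_j,\log s_j)\in R$ to the boundary of $R$.

By Lemma 3.1, deleted arcs have $x_i\le2ne^L$ and contracted arcs have $x_i\ge e^H/(2n)$. So every arc of depth greater than $\lambda$ belongs to $E_R$.

**[Comparison of the central points]**

Decompose $x-x^*$ into sign-conformal cycles, and discard those containing a deleted arc. Their total weight is at most $2n^2e^L$. Also $|x_i^*-x_i^\circ|\le e^L$ on $E_R$. Dually, decompose $s-s^*$ into sign-conformal cuts and discard those containing a contracted arc. We obtain vectors $\Delta_x,\Delta_s$ on $E_R$ with
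$$x-\bar x-\Delta_x\in\mathbf T_R,\qquad s-\bar s-\Delta_s\in\mathbf T^*_R,$$
$$\|\Delta_x\|_1\le3n^3e^L,\qquad\|\Delta_s\|_1\le3n^3\mu e^{-H}.$$

Let $w=\sqrt{x\bar x}$. Since $w(s-\bar s)=-\mu(x-\bar x)/w$, we have
$$(x-\bar x)/w=\bar Q(w)(\Delta_x/w)-\bar P(w)(w\Delta_s/\mu).$$
Applying (5) in the minor gives
$$|x_i-\bar x_i|\le3n^3\big(e^L+x_i\bar x_ie^{-H}\big)\qquad(i\in E_R).\tag{17}$$

**[Comparison of the projections]**

Let $j$ have depth at least $\ell/8$. By (17), every $i\in E_R$ falls into one of three cases.

1. If its depth is at least $\ell/16$, then $|\log(\bar x_i/x_i)|=O(n^3\varepsilon)$.
2. If $\log x_i<L+\ell/16$, then $x_i$ and $\bar x_i$ are both $O(n^3\varepsilon x_j)$.
3. If $\log x_i>H-\ell/16$, then $1/x_i$ and $1/\bar x_i$ are both $O(n^3\varepsilon/x_j)$.

Move the weights on $E_R$ monotonically from $x$ to $\bar x$. Then multiply the weights of the contracted arcs by $\theta$, divide those of the deleted arcs by $\theta$, and let $\theta\to\infty$. The subspace $w^{-1}\mathbf T$ converges to a direct sum over the contracted arcs, $E_R$ and the deleted arcs, with middle summand $\bar x^{-1}\mathbf T_R$. To see this, use a basis adapted to the filtration
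$$\mathbf T\cap\mathbf R^{C(\alpha^+,\beta)}\subset\mathbf T\cap\mathbf R^{C(\alpha,\beta^+)}\subset\mathbf T.$$

By (2) and (5),
$$\Big|\frac{\partial Q_{jk}}{\partial\log w_i}\Big|\le2\min(w_i/w_j,\ w_j/w_i).$$
The motion of each weight therefore changes $Q_{jk}$ by $O(n^3\varepsilon)$. This includes the weights sent to zero or infinity. Setting $\bar Q_{jk}=0$ for $k\notin E_R$, we conclude that
$$|Q_{jk}-\bar Q_{jk}|=O(n^4\varepsilon)\ \text{ for all }k,\qquad |u_j-\bar u_j|=O(n^5\varepsilon).\tag{18}$$

**[Summation]**

Every arc $j$ has depth at least $\ell/4$ in some cell of one of the four grids. Assign it to such a cell. If $|\log(x_k/x_j)|\le\ell/8$, then (18) also applies to $k$. Otherwise $|Q_{jk}|\le\varepsilon^2$ by (5).

All entries of $u,v,\bar u,\bar v$ are at most $\sqrt n$ in absolute value. Comparing the defining sums term by term gives
$$\kappa^4\le\sum\bar\kappa^4+O(n^8\varepsilon),\qquad \eta^2\le\sum\bar\eta^2+O(n^8\varepsilon).$$
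The sums are over the cells whose windows contain $\tau$. Both $\bar\kappa^4$ and $\bar\eta^2$ are additive over the pieces of a cell, so we may sum over pieces instead. Taking roots proves the proposition. ∎

## 10 Appendix B: Proof of Proposition 6.2

Symbols without an argument are evaluated at $\mu_0$. The implied constants do not depend on $c_0$, which is chosen small at the end. Write $\mu=\mu_0z$.

**[Holomorphic extension]**

Put $a=\mathbf 1+(z-1)u$ and $b=\mathbf 1+(z-1)v$. Their entries are $O(1)$ on the stated domain. We seek
$$x(\mu)=x\,(a+Ph),\qquad s(\mu)=s\,(b+Qh).$$
The linear constraints hold automatically. The equation $x(\mu)s(\mu)=\mu\mathbf 1$ becomes
$$\mathcal Lh=-(z-1)^2uv-(Ph)(Qh),\qquad \mathcal L=\operatorname{diag}(b)P+\operatorname{diag}(a)Q.\tag{19}$$
Using $a+b=(z+1)\mathbf 1$ and $ab=z\mathbf 1+(z-1)^2uv$, we compute
$$\begin{aligned}\big(P\operatorname{diag}(a)+Q\operatorname{diag}(b)\big)\mathcal L={}&zI+(z^2-1)(PUQ-QUP)\\&+(z-1)^2(P-Q)\operatorname{diag}(uv)(P-Q).\end{aligned}$$
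The right side is $zI+O(c_0)$ in operator norm, so $\|\mathcal L^{-1}\|=O(1)$.

Since $\|(z-1)^2uv\|\le c_0^2$, the contraction principle solves (19) with $\|h\|=O(c_0^2)$. The solution is holomorphic in $z$, as a uniform limit of holomorphic iterates. For real $z$ near $1$ it gives a positive real pair, so it extends the central trajectory. The entries of $\omega=a+Ph$ are bounded above and away from zero in modulus, because $\omega\,(b+Qh)=z\mathbf 1$.

**[Comparison of velocities]**

Differentiating the centrality equation gives $\mu W(\mu)/x(\mu)^2\in c+\mathbf T^*$, with complex scalars. Let $D=\operatorname{diag}(x^2)$ and $D_z=\operatorname{diag}(x^2\omega^2)$. Provided $\Pi(D_z)$ exists,
$$W(\mu)=\Pi(D_z)(z^{-1}\omega^2W),\qquad W=\Pi(D)(z\omega^{-2}W(\mu)).$$
By (4), $\|\Pi(D)\|\le n$. It remains to show that $\Pi(D_z)$ exists and has norm at most $3n$.

Let $B$ be a random forest with distribution $\pi_B(D)$, and write $f(B)=\sum_{j\in B}f_j$. For real $f$, let
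$$\Lambda(\theta)=\log\mathbf Ee^{\theta f(B)},\qquad Q_\theta=Q(xe^{\theta f/2}),\qquad \Gamma=Q_\theta F-FQ_\theta,$$
where $F=\operatorname{diag}(f)$. Differentiating the determinant in (4) and using (2), we get
$$\frac{d^2\Lambda}{d\theta^2}=\tfrac12\|\Gamma\|_F^2,\qquad 2\frac{d\Gamma}{d\theta}=(I-2Q_\theta)F\Gamma+\Gamma F(I-2Q_\theta).$$
With Gronwall's inequality, these give
$$\operatorname{Var}f(B)=\|PFQ\|_F^2\le\|f\|^2,\qquad \log\mathbf Ee^{f(B)-\mathbf Ef(B)}\le e^{2\|f\|_\infty}\operatorname{Var}f(B).\tag{20}$$

Write $z=e^\zeta$ with $|\operatorname{Im}\zeta|\le\pi$. Then $|\zeta|g=O(c_0)$ and $\|\zeta u\|_\infty=O(1)$. We have
$$\frac d{d\zeta}\big(a_je^{-\zeta u_j}\big)=u_jv_je^{-\zeta u_j}(e^\zeta-1).$$
Hence $\omega=\exp(\zeta u+r)$ with $\|r\|=O(c_0^2)$.

Let $\Xi$ be the random variable $2(\zeta u+r)(B)$ minus its mean. Since $\operatorname{Var}u(B)=\eta^2$, (20) gives $\mathbf E|\Xi|^2=O(c_0^2)$ and $\mathbf Ee^{2\operatorname{Re}\Xi}=O(1)$. For small $c_0$ it follows that
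$$\mathbf E|e^\Xi-1|\le(\mathbf E|\Xi|^2)^{1/2}\,(1+\mathbf Ee^{2\operatorname{Re}\Xi})^{1/2}\le\tfrac12.$$
In particular $\mathbf Ee^\Xi\ne0$, so $AD_zA^{\mathsf T}$ is nonsingular. Finally, (4) gives
$$\|\Pi(D_z)\|\le n\,\frac{\mathbf E|e^\Xi|}{|\mathbf Ee^\Xi|}\le3n.$$
This completes the proof. ∎

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig: Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, Vol. 2 (2018), pp. 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh: Interior point methods are not worse than Simplex. arXiv:2206.08810.

[3] A. Ben-Tal and M. Teboulle: A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, Vol. 139 (1990), pp. 165–170.

[4] S. Borgwardt, J. A. De Loera and E. Finhold: The diameters of network-flow polytopes satisfy the Hirsch conjecture. *Mathematical Programming*, Vol. 171 (2018), pp. 283–309.

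[5] E. Cohen: Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, Vol. 55 (1997), pp. 441–453.

[6] D. Dadush, S. Huiberts, B. Natura and L. A. Végh: A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *Mathematical Programming*, Vol. 204 (2024), pp. 135–206.

[7] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh: A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. *Proceedings of the 56th ACM Symposium on Theory of Computing*, 2024.

[8] J.-P. Dedieu, G. Malajovich and M. Shub: On the curvature of the central path of linear programming theory. *Foundations of Computational Mathematics*, Vol. 5 (2005), pp. 145–171.

[9] J. A. De Loera, B. Sturmfels and C. Vinzant: The central curve in linear programming. *Foundations of Computational M athematics*, Vol. 12 (2012), pp. 509–540.

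[10] A. Deza, T. Terlaky and Y. Zinchenko: Polytopes and arrangements: diameter and curvature. *Operations Research Letters*, Vol. 36 (2008), pp. 215–222.

[11] R. D. C. Monteiro and T. Tsuchiya: A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Mathematical Programming*, Vol. 115 (2008), pp. 105–149.

[12] A. Ohara and T. Tsuchiya: An information geometric approach to polynomial-time interior-point algorithms: complexity bound via curvature integral. Manuscript, December 2007 (revised March 2009).

[13] J. B. Orlin: A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, Vol. 41 (1993), pp. 338–350.

[14] C. Roos, T. Terlaky and J.-Ph. Vial: *Interior Point Methods for Linear Optimization.* Springer, 2005.

[15] G. Sonnevend, J. Stoer and G. Zhao: On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, Vol. 52 (1991), pp. 527–553.

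[16] É. Tardos: A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, Vol. 5 (1985), pp. 247–255.

[17] S. A. Vavasis and Y. Ye: A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, Vol. 74 (1996), pp. 79–120.
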